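# Rigidity of the Domination Lemma for Invertible Channels on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symbol is sent from the root of a finite tree $T$ to its leaves, each edge acting as an independent copy of a channel $M$. For the binary symmetric channel, a lemma of Evans, Kenyon, Peres and Schulman says that the leaves of $T$ can be simulated from those of the tree in which the root-leaf paths are made disjoint. Mossel used this lemma to bound the noise tolerated by recursive reconstruction, and raised the problem of extending it to other channels. We study this problem for invertible ergodic channels. Suppose that $M$ is reversible with a transitive symmetry group, or is a random walk on an abelian group. We prove that the lemma holds for all finite trees if and only if $M$ is a product of binary symmetric channels, followed by a signed permutation of the coordinates. For reversible channels with no symmetry assumption, the same condition characterizes those for which splitting an edge never loses information. The form of the lemma with extra noise at the leaves holds for no invertible ergodic channel except the binary symmetric one.

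## 1 Introduction and Main Results

Let $S$ be a finite set with at least two elements. A *channel* is an irreducible aperiodic stochastic matrix $M$ on $S$, and $\pi$ denotes its stationary distribution. Given a finite rooted tree $T$ and a symbol at its root, we label the other vertices by drawing the label of each child from the row of $M$ indexed by the label of its parent, independently for all edges.

The tree $Dis(T)$ has one path for each root-leaf path of $T$, of the same length, and these paths meet only at the root. A tree $T'$ *dominates* $T$ if some stochastic kernel, which does not depend on the root label, carries the law of the leaves of $T'$ to the law of the leaves of $T$ for every root label. This is Blackwell's order on experiments [2].

Evans, Kenyon, Peres and Schulman [5] proved that for the binary symmetric channel $Dis(T)$ always dominates $T$. This *domination lemma* reduces upper bounds on reconstruction to questions about independent samples. It underlies the upper bound in Mossel's theorem on recursive reconstruction [6]. In Section 5 of that paper Mossel considered extending the lemma to other channels. He gave a singular four-state channel for which it fails, and reported simulations indicating that it fails for the 3-ary symmetric channel.

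Further singular examples appear in Mossel and Peres [8]. The lemma also fails whenever reconstruction on a regular tree is possible strictly below the Kesten–Stigum bound, since the information carried by disjoint paths tends to zero there. Mossel [7] and Sly [11] showed that this happens for some very asymmetric binary channels and for some symmetric channels on five or more symbols. That argument gives nothing where the bound is tight. It is tight for nearly symmetric binary channels (Borgs, Chayes, Mossel and Roch [3]), for three symbols and large degrees [11], and, by a recent preprint [9], for the ferromagnetic channel on four symbols. A different order on trees, defined through hitting probabilities, is studied by Pemantle and Peres [10]. We know of no earlier classification of the channels which satisfy the lemma.

**Definitions 1.1:**

1. $M$ is a *cube channel* if $S$ can be identified with $\{-1,1\}^n$ so that $M$ flips the coordinates independently, with probabilities $\epsilon_i\in(0,1/2)$, and then applies a fixed signed permutation of the coordinates.

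2. Let $M^*$ be the time reversal of $M$. We call $M$ *normal* if $MM^*=M^*M$. Reversible channels and random walks on abelian groups are normal.

3. A normal channel is *homogeneous* if, for every $t\ge1$, the ratio $(MM^*)^t(x,x)/\pi(x)$ does not depend on $x$. This holds whenever the symmetries of $M$ act transitively on $S$.

Our main result determines how far the lemma extends among these channels.

**Theorem 1.2:** *Let $M$ be an invertible, normal and homogeneous channel. The following are equivalent.*

1. *$Dis(T)$ dominates $T$ for every finite tree $T$.*
2. *$Dis(T)$ dominates $T$ for every tree $T$ with two leaves, not necessarily at the same level.*
3. *$M$ is a cube channel.*

In particular, in this class the lemma forces $|S|$ to be a power of two. As an example, take Kimura's three-parameter model of DNA substitution, a random walk on $\mathbf Z_2\times\mathbf Z_2$ with three nontrivial eigenvalues in $(0,1)$. It satisfies the lemma exactly when one of these eigenvalues is the product of the other two.

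The proof in [5] passes from $T$ to $Dis(T)$ in small steps. To *split* the edge above a vertex $v$, divide the children of $v$ into two nonempty groups. Then replace $v$ by two vertices, each joined to the parent of $v$ and to one of the groups. We say that $M$ has the *splitting property* if the new tree always dominates the old one. For this property no symmetry assumption is needed.

**Theorem 1.3:** *An invertible normal channel has the splitting property if and only if it is a cube channel.*

In the analysis of recursive algorithms the lemma is applied to leaves which carry additional noise. Define the *$(M,p)$-labeling* by keeping each leaf label with probability $p$, and otherwise replacing it by an independent sample from $\pi$. For the binary symmetric channel this is the $(\epsilon,\frac{1+p}2)$-labeling of [6]. Let $Y$ be the tree whose root has one child and two grandchildren. The next theorem requires neither symmetry nor normality.

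**Theorem 1.4:** *Let $M$ be an invertible channel. The $(M,p)$-labeling of $Dis(Y)$ dominates that of $Y$ for arbitrarily small $p>0$ if and only if $M$ is a binary symmetric channel.*

We also confirm the non-domination observed in Mossel's simulations. In the *$k$-ary symmetric channel*, a symbol is changed to each of the other $k-1$ symbols with probability $\epsilon$.

**Proposition 1.5:** *For the $k$-ary symmetric channel with $k\ge3$ and $0<\epsilon<1/k$, the tree $Dis(Y)$ does not dominate $Y$.*

Section 2 treats the tree $Y$ and proves Theorem 1.4 and Proposition 1.5. Section 3 recalls why cube channels have the splitting property. Section 4 proves Theorem 1.2, starting from the observation that a very long branch leaves only one possible kernel. Section 5 proves Theorem 1.3. Section 6 shows that homogeneity cannot be dropped from Theorem 1.2, and lists some open problems.

## 2 The Y Tree

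We let $M$ act on functions by $Mf(x)=\sum_yM(x,y)f(y)$, and write $1_y$ for the indicator of $y$. The *likelihood* $\ell_\omega$ of a leaf configuration $\omega$ is its probability, viewed as a function of the root label.

If $T'$ dominates $T$ through the kernel $K$, then $\ell_\omega=\sum_{\omega'}K(\omega',\omega)\ell'_{\omega'}$. Hence, for every convex and positively homogeneous $F$,

$$\sum_\omega F(\ell_\omega)\le\sum_{\omega'}F(\ell'_{\omega'}).\tag{1}$$

**Proof of Theorem 1.4:** Sufficiency is the lemma of [5]. (Flip probabilities above $1/2$ are handled by relabeling alternate levels.)

For necessity, set $g_y=M1_y/\pi(y)-1$ and $w_{yz}=M(g_y+g_z)$. These functions have $\pi$-mean zero, and $\sum_y\pi(y)g_y=0$. In both trees the likelihood of $(y,z)$ has the form

$$\pi(y)\pi(z)\,(1+p\,w_{yz}+p^2e_{yz}),$$

where $e_{yz}=M(g_yg_z)$ for $Y$, and $e_{yz}=Mg_y\cdot Mg_z$ for $Dis(Y)$. Let $d_{yz}$ be the function $M(g_yg_z)-Mg_y\cdot Mg_z$ minus its $\pi$-mean.

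For a smooth convex function $G$ on the space of mean-zero functions, apply (1) to

$$F(\ell)=\pi(\ell)\,G\Big(\frac{\ell-\pi(\ell)}{p\,\pi(\ell)}\Big).$$

The terms of order $1$ agree as $p\to0$, and the terms of order $p$ give

$$\sum_{y,z}\pi(y)\pi(z)\,\nabla G(w_{yz})\cdot d_{yz}\le0.\tag{2}$$

For $G(w)=|w|^2$ the left side is zero, because $d_{yz}$ averages to zero in each index separately. Every smooth compactly supported function becomes convex when a large multiple of $|w|^2$ is added to it. So (2) holds for all such functions, and hence holds with equality.

Since $M$ is invertible, different unordered pairs give different points $w_{yz}$. Also $d_{yz}=d_{zy}$. It follows that every $d_{yz}$ vanishes.

The $g_y$ span the mean-zero functions, so $M(fg)-Mf\cdot Mg$ is constant for all $f$ and $g$. Taking indicators, we find that $M(x,y)M(x,z)$ does not depend on $x$ when $y\ne z$.

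Some row has two positive entries, since $M$ is not a permutation matrix. Therefore all rows have the same support, which is $S$ by invertibility. If $|S|\ge3$, the products of pairs of entries determine the row, so all rows are equal, a contradiction. Thus $|S|=2$. The two rows are different and their entries have the same product, so they are $(1-\epsilon,\epsilon)$ and $(\epsilon,1-\epsilon)$. □

**Proof of Proposition 1.5:** Put $\eta=1-(k-1)\epsilon>\epsilon$. The diagonal and off-diagonal entries of $M^2$ are

$$P=\eta^2+(k-1)\epsilon^2,\qquad P'=2\eta\epsilon+(k-2)\epsilon^2<P.$$

Give the root the uniform distribution. In $Dis(Y)$, the optimal guesses for the root given the leaves $(y,z)$ are exactly $y$ and $z$. The optimal probability of success is therefore $P$.

Suppose that a kernel carries $Dis(Y)$ to $Y$. Each coordinate of its output equals the root with probability $P$, so each coordinate is an optimal guess. Thus the kernel can output $(y,z)$ with $y\ne z$ only on the inputs $(y,z)$ and $(z,y)$. These two inputs have the same likelihood, so the likelihoods of $(y,z)$ in the two trees must be proportional.

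Now compare the root label $y$ with a root label outside $\{y,z\}$. In $Dis(Y)$ the likelihood ratio is $P/P'$. In $Y$ it is

$$\frac{\eta^2+\eta\epsilon+(k-2)\epsilon^2}{3\eta\epsilon+(k-3)\epsilon^2}=\frac{P+\epsilon(\eta-\epsilon)}{P'+\epsilon(\eta-\epsilon)}<\frac P{P'}.$$

This is a contradiction. □

## 3 Cube Channels

The argument of this section is that of [5]. We include it because we need edge-dependent flip probabilities, and because its formula is used in Section 6.

**Lemma 3.1:** *Every cube channel has the splitting property. Consequently $Dis(T)$ dominates $T$ for all $T$.*

**Proof:** Undo the $j$-th power of the signed permutation at level $j$. The coordinates then become independent binary symmetric labelings, with flip probabilities depending on the level. It suffices to treat one coordinate. We condition on the label $\sigma$ of the parent of the split vertex $v$, and let $\theta_0$ be the correlation along the split edge.

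Let $\omega_i$ be the leaf configuration below the $i$-th group. The unordered pair $\{\omega_i,-\omega_i\}$ is independent of the label of $v$. Given this pair, the choice between its two members is a bit $y_i$, obtained from that label through a binary symmetric channel of some correlation $\theta_i\ge0$.

The two unordered pairs have the same joint law before and after splitting. Condition on them, and assume without loss of generality that $\theta_1\ge\theta_2$. Before splitting, Bayes' rule gives

$$\mathbf E[y_2\mid\sigma,y_1]=\alpha\,\theta_0\theta_2\sigma+\beta y_1,\qquad 
\alpha=\frac{1-\theta_1^2}{1-\theta_0^2\theta_1^2},\quad\beta=\frac{\theta_1\theta_2(1-\theta_0^2)}{1-\theta_0^2\theta_1^2}.\tag{3}$$

After splitting, this conditional mean is $\theta_0\theta_2\sigma$. Since $\alpha,\beta\ge0$ and $\alpha+\beta\le1$, the kernel may keep $y_1$ and replace $y_2$ by a bit of mean $\alpha y_2+\beta y_1$.

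Finally, repeated splitting turns $T$ into $Dis(T)$. □

## 4 Trees with Two Leaves

Throughout this section $M$ is invertible and normal, and $Dis(T)$ dominates $T$ for every $T$ with two leaves.

We work in the real space $L^2(\pi)$. Write $M=U|M|$, where $|M|=(M^*M)^{1/2}$, and $U$ is orthogonal and commutes with $|M|$. Let $E(s)$ be the eigenspace of $|M|$ for the value $s$; it is zero if $s$ is not an eigenvalue. The largest eigenvalue is $1$, and $E(1)$ consists of the constants.

Let $\lambda$ be the next eigenvalue, and let $\phi_1,\dots,\phi_n$ be an orthonormal basis of $E=E(\lambda)$. Define

$$X(x)=(\phi_1(x),\dots,\phi_n(x)),\qquad \psi_y(x)=X(x)\cdot X(y),\qquad q(x)=|X(x)|^2.$$

The functions $\psi_y$ span $E$, and $\sum_y\pi(y)\psi_y=0$.

Limits in the length of a path will be taken along a fixed sequence of integers $b\to\infty$ for which $U^b\to I$. Such a sequence exists by compactness. The functions $g_{b,y}=M^b1_y/\pi(y)-1$ satisfy

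$$\sum_y\pi(y)g_{b,y}=0,\qquad\lambda^{-b}g_{b,y}\to\psi_y.\tag{4}$$

Every operator $C$ is a finite sum $\sum_rC_{[r]}$, where $C_{[r]}$ maps each $E(s)$ into $E(rs)$. Thus

$$|M|^{-t}C|M|^t=\sum_rr^{-t}C_{[r]}.\tag{5}$$

A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums. We write $D_g$ for multiplication by $g$, and set

$$D'_g=M^{-1}D_{Mg}M,\qquad\Delta(g)=D_g-D'_g,\qquad Z(g)=(I+D'_g)^{-1}(I+D_g).$$

For small $g$,

$$Z(g)=I+\Delta(g)-D'_g\Delta(g)+O(\|g\|^3).\tag{6}$$

**Lemma 4.1:** *Suppose that $M^b$ has positive entries, and let $Z=Z(g_{b,y})$. Then $Z_{[r]}=0$ for $r<1$, and $Z_{[1]}$ is a stochastic matrix.*

**Proof:** Let $T$ consist of one edge followed by two branches of lengths $b$ and $t$. Put $u_y=M^{b+1}1_y$. The likelihoods of $(y,z)$ in $T$ and in $Dis(T)$ are

$$\ell_{yz}=M(M^b1_y\cdot M^t1_z),\qquad\ell'_{yz}=u_y\cdot M^{t+1}1_z.$$

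Both sum over $z$ to $u_y$.

We first show that, for large $t$, a kernel from $Dis(T)$ to $T$ cannot change the first leaf. Let $w(y',z')$ be the probability that on input $(y',z')$ its first output is $y$. Then

$$\sum_{z'}\big(1-w(y,z')\big)\ell'_{yz'}=\sum_{y'\ne y}\sum_{z'}w(y',z')\ell'_{y'z'}.\tag{7}$$

The $u_{y'}$ form a basis, so some linear functional $\xi$ equals $1$ on $u_y$ and $-1$ on the others. Since $\ell'_{y'z'}\to\pi(z')u_{y'}$, for large $t$ the number $\xi(\ell'_{y'z'})$ is positive if $y'=y$ and negative otherwise. Applying $\xi$ to (7) gives $w(y',z')=1$ for $y'=y$, and $w(y',z')=0$ for $y'\ne y$.

So when the first leaf is $y$, the kernel acts on the second leaf by a stochastic matrix $R_t$. This means that

$$M(M^b1_y\cdot M^tf)=u_y\cdot M^{t+1}R_tf\quad\text{for all }f.$$

Solving for $R_t$ gives $R_t=M^{-t}ZM^t$. These matrices are bounded, so (5) shows that $Z_{[r]}=0$ for $r<1$. Then $R_t\to Z_{[1]}$ along our sequence. □

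We now let the first branch grow as well. The first-order term of (6) splits multiplication by an element of $E$ into a raising and a lowering operator. Such decompositions are standard for orthogonal polynomials; see Accardi, Kuo and Stan [1]. Related structure appears in Bryc's work on random fields with linear regressions [4]. We use no results from these papers.

**Lemma 4.2:** *For $\psi\in E$ we have $D_\psi=a^+_\psi+a^-_\psi$, where $a^+_\psi=(D_\psi)_{[\lambda]}$ and $a^-_\psi=(D_\psi)_{[1/\lambda]}$ is its adjoint. Moreover, $UD_\psi U^{-1}=D_{U\psi}$.*

**Proof:** By (4) and (6), $\lambda^{-b}(Z(g_{b,y})-I)\to\Delta(\psi_y)$. Hence $\Delta(\psi_y)_{[r]}=0$ for $r<1$, and $\Delta(\psi_y)_{[1]}$ is a generator. The $\pi$-average of these generators is zero, so each of them is zero.

Thus $\Delta(\psi)_{[r]}=0$ for all $\psi\in E$ and $r\le1$. By (5) this reads

$$(D_\psi)_{[r]}=\frac\lambda r\,U^{-1}(D_{U\psi})_{[r]}U.\tag{8}$$

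Take squared Hilbert–Schmidt norms and sum over an orthonormal basis of $E$. Since $U$ maps it to another orthonormal basis, $(D_\psi)_{[r]}=0$ for all $r\le1$ other than $\lambda$. As $D_\psi$ is self-adjoint, $(D_\psi)_{[1/r]}$ is the adjoint of $(D_\psi)_{[r]}$. This proves the first claim. The second follows from (8) with $r=\lambda$ and its adjoint. □

This already excludes most channels without symmetry.

**Corollary 4.3:** *Under the assumptions of this section, some two disjoint nonempty subsets of $S$ have the same stationary mass. In particular, if $|S|=2$ then $M$ is symmetric.*

**Proof:** By Lemma 4.2 the odd moments $\langle1,D_\psi^{2j+1}1\rangle$ vanish. So for nonzero $\psi\in E$, the sets $\{\psi>0\}$ and $\{\psi<0\}$ have equal positive mass. □

Write $a_i^\pm=a^\pm_{\phi_i}$.

**Lemma 4.4:** *The operator $L=-\sum_ia_i^+a_i^-$ is a generator.*

**Proof:** For $\psi\in E$, Lemma 4.2 gives $D'_\psi=a^+_\psi+\lambda^2a^-_\psi$. Therefore

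$$\Delta(\psi)=(1-\lambda^2)a^-_\psi,\qquad\big(D'_\psi\Delta(\psi)\big)_{[1]}=(1-\lambda^2)a^+_\psi a^-_\psi.\tag{9}$$

Average (6) over $g=g_{b,y}$ with weights $\pi(y)$. The linear terms cancel by (4), and

$$\lambda^{-2b}\sum_y\pi(y)\big(Z(g_{b,y})_{[1]}-I\big)\to(1-\lambda^2)L.$$

The left side is a generator by Lemma 4.1. □

Define $Q=\log|M|/\log(1/\lambda)$. It equals $-j$ on $E(\lambda^j)$, and $[Q,D_\psi]=a^-_\psi-a^+_\psi$. Put $B_\psi=[a^-_\psi,a^+_\psi]=[a^-_\psi,D_\psi]$. This matrix has zero diagonal, and for $x\ne z$,

$$a^-_\psi(x,z)=-a^+_\psi(x,z)=\tfrac12Q(x,z)\big(\psi(z)-\psi(x)\big),$$

$$B_\psi(x,z)=\tfrac12Q(x,z)\big(\psi(z)-\psi(x)\big)^2.\tag{10}$$

If $q$ is constant, then $\sum_iD_{\phi_i}^2=nI$, and so $\sum_i(a_i^+a_i^-+a_i^-a_i^+)=nI$. With $B=\sum_iB_{\phi_i}$ we then have

$$L=\tfrac12(B-nI),\qquad L(x,z)=\tfrac14Q(x,z)\,|X(z)-X(x)|^2\quad(x\ne z).\tag{11}$$

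**Lemma 4.5:** *Suppose that $q$ is constant. Then $S=S_1\times S_2$ with $S_1=X(S)$, and $M=M_1\otimes M_2$. The factors are invertible normal channels satisfying domination for trees with two leaves, except that $S_2$ may be a single point. All eigenvalues of $|M_1|$ are powers of $\lambda$, and the eigenspace of $\lambda^j$ is*

$$\mathcal A_j=\mathrm{span}\{a^+_{i_1}\cdots a^+_{i_j}1\}.$$

**Proof:** Let $\mathcal A=\bigoplus_j\mathcal A_j$, and let $\mathcal B=\ker L=\bigcap_i\ker a_i^-$. Both spaces are invariant under $|M|$ and $U$.

Join $x\ne z$ by an edge if $L(x,z)>0$. Since $L$ is a reversible generator, $\mathcal B$ consists of the functions which are constant on the components of this graph. In particular $\mathcal B$ is an algebra. By (10) and (11), the off-diagonal entries of $a_i^\pm$ are supported on the edges. So these operators commute with multiplication by elements of $\mathcal B$.

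The orthogonal complement of $\mathcal B$ is the sum of the ranges of the $a_i^+$. By induction on decreasing $s$, each $E(s)$ is therefore spanned by vectors

$$a^+_{i_1}\cdots a^+_{i_j}g=g\cdot a^+_{i_1}\cdots a^+_{i_j}1,\qquad g\in\mathcal B.$$

Thus the products $fg$ with $f\in\mathcal A$ and $g\in\mathcal B$ span $L^2(\pi)$. The same identity shows that

$$fg\in E(\lambda^js)\quad\text{for }f\in\mathcal A_j,\ g\in\mathcal B\cap E(s).\tag{12}$$

If $s<1$ and $f'\in\mathcal A_{j'}$ with $j'\le j$, then (12) gives $\pi(ff'g)=0$. This expression is symmetric in $f$ and $f'$, so $\pi(ff'g)=\pi(ff')\pi(g)$ for all $f,f'\in\mathcal A$ and $g\in\mathcal B$. Hence multiplication is an isometry from $\mathcal A\otimes\mathcal B$ onto $L^2(\pi)$.

The complement $\mathcal A^\perp$ is spanned by the products $fg$ with $\pi(g)=0$, and so it is invariant under the $a_i^+$. Therefore $a_i^-\mathcal A_j\subset\mathcal A_{j-1}$, and $\mathcal A$ is invariant under multiplication by each $\phi_i$. From $a_i^+f=\phi_if-a_i^-f$ we see by induction that $\mathcal A$ is exactly the algebra of functions of $X$.

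So $\mathcal A$ and $\mathcal B$ are the algebras of two independent random variables which together determine the state. This gives $S=S_1\times S_2$. By Lemma 4.2, $U(fg)=Uf\cdot Ug$ for $f\in\mathcal A$ and $g\in\mathcal B$, and by (12) the same holds for $|M|$. Thus $M=M_1\otimes M_2$, where the factors are the restrictions of $M$ to $\mathcal A$ and $\mathcal B$.

Finally, domination between two trees passes from a product to each factor. To see this, fix the root label of the other factor, sample its leaves, apply the kernel for the product, and discard that factor. □

**Lemma 4.6:** *The channel $M_1$ of Lemma 4.5 is a cube channel.*

**Proof:** We may assume that $M=M_1$, and identify $x$ with $X(x)\in\mathbf R^n$. Then $|x|^2=n$ on $S$, and $\pi$ has mean zero and covariance $I$. By (11), $Q$ is a generator with the same graph as $L$. This graph is connected, because $\ker Q$ consists of the constants.

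*Step 1: the graph is bipartite.* By (11), $B/n$ is a stochastic matrix with zero diagonal and the same graph. Let $\nu\ne0$ belong to the last nonzero space $\mathcal A_j$. Then $a_i^+\nu=0$ for all $i$, so $L\nu=-n\nu$ and $B\nu=-n\nu$. An irreducible stochastic matrix with eigenvalue $-1$ has a bipartite graph.

*Step 2: the quadratic eigenspace.* Let $\chi_y$ be the orthogonal projection of $1_y/\pi(y)$ onto $\mathcal A_2$. We claim that

$$\chi_y(x)=\tfrac12\big((x\cdot y)^2-n\big).\tag{13}$$

We have $g_{b,y}=\lambda^bU^b\psi_y+\lambda^{2b}U^b\chi_y+O(\lambda^{3b})$. Since $U$ is now multiplicative on all functions, $\Delta(\chi)_{[1]}=(1-\lambda^2)(D_\chi)_{[1]}$ for $\chi\in\mathcal A_2$. By (6) and (9), $\lambda^{-2b}(Z(g_{b,y})_{[1]}-I)$ tends to $(1-\lambda^2)L_y$, where

$$L_y=(D_{\chi_y})_{[1]}-a^+_{\psi_y}a^-_{\psi_y}=(D_{f_y})_{[1]}+\tfrac12B_{\psi_y},\qquad f_y=\chi_y-\tfrac12\psi_y^2.$$

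Each $L_y$ is thus a generator, and $\sum_y\pi(y)L_y=L$. So the off-diagonal entries of $L_y$ are supported on the edges. By (10), the same is true of $(D_{f_y})_{[1]}$.

We show that the entries of $(D_{f_y})_{[1]}$ on the edges vanish too. For any function $f$,

$$[Q,[Q,D_f]](x,z)=\sum_cQ(x,c)Q(c,z)\big(f(x)-2f(c)+f(z)\big).$$

The graph has no triangles, so for an edge $xz$ this equals

$$Q(x,z)\big(Q(x,x)-Q(z,z)\big)\big(f(z)-f(x)\big).\tag{14}$$

For $f\in E$ the double commutator is $D_f$, which is diagonal. Since $E$ separates points, $Q(x,x)=Q(z,z)$ on every edge. So (14) vanishes for every $f$.

The function $f_y$ is a linear combination of $1$ and the products $x_ix_j$. Hence $D_{f_y}$ has components only at $r=\lambda^2,1,\lambda^{-2}$, and

$$(D_{f_y})_{[1]}=D_{f_y}-\tfrac14[Q,[Q,D_{f_y}]].$$

This matrix is therefore diagonal. It commutes with $Q$, so by connectedness it equals $cI$ for some $c$.

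It follows that $\pi(f_y)=c$ and $\pi(f_yx_ix_j)=c\,\delta_{ij}$. Thus $f_y-c$ is orthogonal to $1$ and to all the $x_ix_j$, and so it is zero. Finally $c=-\pi(\psi_y^2)/2=-n/2$, which proves (13).

*Step 3: $S$ lies in a cube.* For a symmetric $n\times n$ matrix $H$ let $JH(x)=x^THx-\mathrm{tr}\,H$. Give these matrices the trace inner product. By (13),

$$\mathrm{tr}\big((xx^T-I)(yy^T-I)\big)=2\chi_y(x),$$

so $JJ^*$ is twice the projection onto $\mathcal A_2$. Its rank is $\sum_x\pi(x)\chi_x(x)=n(n-1)/2$. Hence $\ker J$ has dimension $n$, and $J^*J=2(\mathrm{Id}-\Pi)$, where $\Pi$ is the projection onto $\ker J$. Note that $I\in\ker J$.

Let $H_1,\dots,H_n$ be an orthonormal basis of $\ker J$. As a bilinear form on symmetric matrices, $J^*J-2\,\mathrm{Id}$ is the fourth cumulant tensor of $\pi$. Therefore the tensor of $\Pi$,

$$\tau_{ijkl}=\sum_uH_u(i,j)H_u(k,l),$$

is symmetric in all four indices. This symmetry gives

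$$\sum_uH_u^2=\sum_u(\mathrm{tr}\,H_u)H_u=\Pi I=I,\qquad\sum_{u,v}\mathrm{tr}(H_uH_vH_uH_v)=\sum_{i,j,k,l}\tau_{ijkl}^2=n.$$

Consequently

$$\sum_{u,v}\|H_uH_v-H_vH_u\|^2=2\sum_{u,v}\mathrm{tr}(H_u^2H_v^2)-2n=0.$$

The $H_u$ commute, so after a rotation $\ker J$ is the space of diagonal matrices. This says that $x_i^2=1$ on $S$ for all $i$.

*Step 4: the transition rates.* We have $Qx_i=-x_i$, and $Q(x_ix_j)=-2x_ix_j$ for $i\ne j$. Hence

$$\sum_zQ(x,z)\frac{1-x_iz_i}2=\frac12,\qquad\sum_zQ(x,z)\frac{(1-x_iz_i)(1-x_jz_j)}4=0.$$

From every state, each coordinate flips at rate $1/2$, and no two coordinates flip together. So $S$ is the whole cube, and $|M|=e^{Q\log(1/\lambda)}$ flips the coordinates independently with probability $(1-\lambda)/2$.

Since $U$ is multiplicative and preserves $E$, each $Ux_i$ is a linear function with values $\pm1$ on the cube. So $Ux_i=\pm x_j$ for some $j$, and $U$ is induced by a signed permutation. □

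**Proof of Theorem 1.2:** Lemma 3.1 shows that statement 3 implies statement 1, which clearly implies statement 2.

Assume statement 2. Let $q_s$ be the sum of the squares of an orthonormal basis of $E(s)$. Then

$$(MM^*)^t(x,x)/\pi(x)=\sum_ss^{2t}q_s(x).$$

By homogeneity each $q_s$ is constant, and in particular so is $q=q_\lambda$. Lemmas 4.5 and 4.6 give $M=M_1\otimes M_2$ with $M_1$ a cube channel.

The ratio above is the product of the corresponding positive ratios for $M_1$ and $M_2$, so $M_2$ is homogeneous. A product of cube channels is a cube channel, and the theorem follows by induction on $|S|$. □

## 5 Splitting

In this section $M$ is invertible and normal and has the splitting property. The results of Section 4 therefore apply. We show that $q$ is constant without assuming homogeneity.

Fix a power $A=M^j$ with positive entries, and let $V=E(1)\oplus E$.

**Lemma 5.1:** *Suppose that $M^b$ has positive entries, and let $h$ be a product of functions $1+g_{b,y}$, with repetitions allowed. Then $A(h\psi)/Ah\in V$ for every $\psi\in E$.*

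**Proof:** Consider a path of length $j$ which ends in one branch of length $b$ for each factor of $h$, and in one more branch of length $t$. After $j$ splittings the last branch has its own path to the root.

Let $h_\omega$ be the likelihood, at the branch point, of a configuration $\omega$ on the branches of length $b$. One of the $h_\omega$ is a positive multiple of $h$. The likelihoods of $(\omega,z)$ before and after splitting are

$$\pi(z)\big(Ah_\omega+A(h_\omega g_{t,z})\big)\qquad\text{and}\qquad\pi(z)\big(Ah_\omega+Ah_\omega\cdot Ag_{t,z}\big).$$

Put $u=Ah$. For $\delta>0$, apply (1) to the seminorm

$$F(\ell)=\big(\mathrm{dist}(\ell,uV)^2+\delta\,\mathrm{dist}(\ell,\mathbf Ru)^2\big)^{1/2},$$

which vanishes on $\mathbf Ru$ and is smooth elsewhere.

If $h_\omega$ is not a multiple of $h$, then $Ah_\omega\notin\mathbf Ru$. By (4), such an $\omega$ contributes $F(Ah_\omega)+O(\lambda^{2t})$ to both sides. Cancel these contributions, divide by $\lambda^t$ and let $t\to\infty$. The remaining configurations give

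$$\sum_z\pi(z)F\big(A(h\psi_z)\big)\le\sum_z\pi(z)F(u\cdot A\psi_z).$$

Since $A\psi_z\in E$, the right side tends to zero with $\delta$. So $A(h\psi_z)\in uV$ for every $z$. □

**Lemma 5.2:** *The function $q$ is constant.*

**Proof:** Let $\psi\in E$ and $s\ge0$. Since $\sum_y\pi(y)\psi_y=0$, we can write $\psi=\sum_yc_y\psi_y$ with all $c_y>0$. In Lemma 5.1 take

$$h=\prod_y(1+g_{b,y})^{m_y},\qquad m_y=\big\lfloor s\pi(y)\lambda^{-2b}+c_y\lambda^{-b}\big\rfloor.$$

Expand the logarithm and use (4) and $\sum_y\pi(y)\psi_y^2=q$. This gives $h\to e^{\psi-sq/2}$ as $b\to\infty$.

The conclusion of Lemma 5.1 passes to the limit. It says that every directional derivative of $\log A(e^{\psi-sq/2})$ with respect to $\psi$ lies in $V$. Hence

$$\log A(e^{\psi-sq/2})-\log A(e^{-sq/2})\in V.$$

Differentiating at $s=0$, we obtain

$$\frac{A(qe^\psi)}{A(e^\psi)}-Aq\in V.\tag{15}$$

Choose $y$ which maximizes $q$, put $\psi=r\psi_y$, and let $r\to\infty$. The function $\psi_y$ attains its maximum only where $X(x)=X(y)$. Since $A$ has positive entries, the ratio in (15) tends to the constant $q(y)$. Thus $Aq\in V$, and so $q\in V$.

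On the other hand, $q-n=\sum_ia_i^+a_i^+1$ lies in $E(\lambda^2)$, which is orthogonal to $V$. Hence $q=n$. □

**Proof of Theorem 1.3:** Sufficiency is Lemma 3.1. For necessity, Lemmas 5.2, 4.5 and 4.6 give $M=M_1\otimes M_2$ with $M_1$ a cube channel. By the last paragraph of the proof of Lemma 4.5, $M_2$ has the splitting property. Induction on $|S|$ completes the proof. □

## 6 Discussion

### 6.1 A Three-State Example

Let two bits $\sigma,\sigma'\in\{-1,1\}$ pass independently through the same binary symmetric channel, with $0<\epsilon<1/2$, and record only $x=\sigma+\sigma'$. This defines an invertible reversible channel on $\{-2,0,2\}$, the two-ball Ehrenfest channel. It is not a cube channel, so by Theorem 1.3 it lacks the splitting property.

**Proposition 6.1:** *For the two-ball Ehrenfest channel, $Dis(T)$ dominates $T$ for every tree with two leaves. So the equivalence in Theorem 1.2 fails without homogeneity.*

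**Proof:** Let $\theta_0$ and $\theta_1\ge\theta_2$ be the correlations of one bit along the common path and the two branches. The kernel keeps the first leaf.

If that leaf is $\pm2$, both of its bits are known and equal. We apply the kernel of Lemma 3.1 independently to the two bits of the second leaf. This does not require knowing their order.

Suppose that the first leaf is $0$. The parity $\eta=\sigma\sigma'$ is itself a binary symmetric labeling, with correlations $\theta_i^2$. Let $\alpha,\beta$ be as in (3), and let $\alpha',\beta'$ be the same expressions in the $\theta_i^2$. By (3) and the identity $x\eta=x$, the conditional means of the sum and the parity at the second leaf of $T$ are

$$\alpha\,\theta_0\theta_2\,x_{\rm root}\qquad\text{and}\qquad\alpha'\theta_0^2\theta_2^2\,\eta_{\rm root}-\beta'.$$

These two means determine the law. So it suffices to find a kernel $x\mapsto\tilde x$ with $\mathbf E\tilde x=\alpha x$ and $\mathbf E\tilde\eta=\alpha'\eta-\beta'$.

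Such a kernel gives $0$ the probability $(1-\mathbf E\tilde\eta)/2$, and gives $\pm2$ the probabilities $(1+\mathbf E\tilde\eta\pm\mathbf E\tilde x)/4$. These numbers are nonnegative, because $\alpha'+\beta'\le1$ and

$$1+\alpha'-\beta'-2\alpha\ge2(\alpha'-\alpha)=2\alpha\Big(\frac{1+\theta_1^2}{1+\theta_0^2\theta_1^2}-1\Big)\ge0.\qquad\square$$

### 6.2 Open Problems

We do not know whether the Ehrenfest channel satisfies the domination lemma for all trees. If it does, the proof cannot proceed by splitting arbitrary edges. Is every invertible reversible channel which satisfies the lemma for two leaves a product of binary symmetric and two-ball Ehrenfest channels, followed by a symmetry?

Invertibility cannot simply be omitted from Theorem 1.2. The product of a binary symmetric channel with a channel whose output is uniform and ignores its input satisfies the lemma. The classification of singular channels is open. So is the version of Theorem 1.2 in which only trees with all leaves at one level are tested.

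Finally, our results concern domination itself. Its consequences may hold for other channels for different reasons. In particular, Proposition 1.5 does not contradict the suggestion in [6] that for the 3-ary symmetric channel $Dis(T)$ carries at least as much mutual information about the root as $T$ does.

## References

[1] Accardi, L., Kuo, H.-H. and Stan, A. (2004) Characterization of probability measures through the canonically associated interacting Fock spaces, *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* **7**, 485–505.

[2] Blackwell, D. (1953) Equivalent comparisons of experiments, *Ann. Math. Statist.* **24**, 265–272.

[3] Borgs, C., Chayes, J., Mossel, E. and Roch, S. (2006) The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels, *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*. arXiv:math/0604366.

[4] Bryc, W. (2001) Stationary random fields with linear regressions, *Ann. Probab.* **29**, 504–519.

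[5] Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000) Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* **10**, 410–433.

[6] Mossel, E. (1998) Recursive reconstruction on periodic trees, *Random Structures Algorithms* **13**, 81–97.

[7] Mossel, E. (2001) Reconstruction on trees: beating the second eigenvalue, *Ann. Appl. Probab.* **11**, 285–300.

[8] Mossel, E. and Peres, Y. (2003) Information flow on trees, *Ann. Appl. Probab.* **13**, 817–844.

[9] OpenAI (2026) The reconstruction threshold for the ferromagnetic four-state Potts model, preprint, github.com/openai/math.

[10] Pemantle, R. and Peres, Y. (1994) Domination between trees and application to an explosion problem, *Ann. Probab.* **22**, 180–194.

[11] Sly, A. (2011) Reconstruction for the Potts model, *Ann. Probab.* **39**, 1365–1406.
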